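\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}

\title{Accelerated Gradient Dynamics on Grassmann Manifolds:\\ Gap-Free Rates for the Eigenvalue Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the second-order dynamical system with damping $\alpha/t$ on the Grassmann manifold of $p$-planes in $\mathbb{R}^n$, driven by the block Rayleigh quotient of an arbitrary symmetric matrix. This objective is not geodesically convex. For $\alpha\ge Cp^2\log^3 n$ and a uniformly random start at rest, we prove that with probability at least $0.99$ the trajectory converges to a global minimizer and the objective error is $O(\alpha p\log n/t^2)$ at all times. The constants are absolute and no spectral gap is assumed. The same rate holds for a Riemannian momentum method with a suitable fixed step, which needs no warm start, restart or knowledge of the gap. Every $\alpha>2$ gives a gap-free rate in an explicit neighborhood of a minimizer. On the sphere ($p=1$) we find the exact threshold: the rate $O(1/t^2)$ holds if and only if $\alpha\ge2$, from every non-optimal start that is not orthogonal to the leading eigenspace, and we determine the worst-case dependence on the initial angle.
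\end{abstract}

\section{Introduction}

Problems with orthogonality constraints are a main motivation for optimization on Riemannian manifolds. The model among them is the symmetric eigenvalue problem
\begin{equation}\label{problem}
\min_{X\in\Gr(n,p)} f(X),\qquad f(X)=-\tfrac12\tr(X^\top AX),
\end{equation}
where $\Gr(n,p)$ is the Grassmann manifold, $1\le p<n$, and $A$ is symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. We write $f^\star$ for the optimal value and $\Delta=\lambda_p-\lambda_{p+1}$ for the spectral gap, which may vanish. Our question is whether Riemannian momentum accelerates the solution of \eqref{problem} when nothing is known about the minimizer.

In Euclidean space, \citet{su} modeled Nesterov's method by a differential equation with vanishing damping. Its Riemannian version, due to \citet{alimisis20}, is
\begin{equation}\label{ode}
\nabla\dot X(t)+\frac{\alpha}{t}\dot X(t)+\grad f(X(t))=0,\qquad X(0)=X_0,\quad \dot X(0)=0 .
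\end{equation}
\citet{natu} proved the rate $o(1/t^2)$ and convergence of the trajectory when $\alpha$ exceeds a curvature-dependent constant, which equals $3$ in non-negative curvature. They assume that $f$ is geodesically convex and that the trajectory stays in a bounded convex set.

Both Riemannian papers test \eqref{ode} on \eqref{problem} with $p=1$, although convexity fails there. At $x=\cos\theta\,e_1+\sin\theta\,e_n$, where the $e_i$ are eigenvectors and $n\ge3$, the Hessian in the direction $e_2$ equals $\Delta-(\lambda_1-\lambda_n)\sin^2\theta$. The ball of convexity around the minimizer therefore shrinks to a point as $\Delta\to0$, which is when acceleration matters. A random start, by contrast, is almost orthogonal to the minimizer. Our contributions are the following.

\begin{enumerate}[label=(\roman*)]
\item For $\alpha\ge Cp^2\log^3n$ and a uniformly random $X_0$, with probability at least $0.99$, the solution of \eqref{ode} converges to a minimizer and $f(X(t))-f^\star\le C\alpha p\log n/t^2$ for all $t>0$ (Theorem~\ref{global}, Corollary~\ref{random}).
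\item With the same probability and suitable parameters, a semi-implicit discretization reaches objective error $\varepsilon$ after $O(p^{5/2}\log^{7/2}n\,\sqrt{L/\varepsilon})$ multiplications of an $n\times p$ matrix by $A$. Its only spectral input is a bound $L\ge\lambda_1-\lambda_n$.
\item Every $\alpha>2$ gives the rate $O(1/t^2)$ in a ball whose radius depends only on $\alpha$ (Theorem~\ref{local}).
\item For $p=1$ the critical damping is exactly $\alpha=2$. For $\alpha\ge2$ the worst-case error has order $(R+R^2)/t^2$, where $e^{-R}>0$ is the cosine of the initial angle to the leading eigenspace (Theorem~\ref{sphere}).
\end{enumerate}

\section{Related Work}

In the Euclidean convex setting, \citet{acpr} and \citet{may} treat $\alpha>3$. Trajectory convergence at $\alpha=3$ was proved by \citet{jang}; see also \citet{bot}. For geodesically convex functions, \citet{zhou} designs accelerated dynamics that preserve a region.

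For \eqref{problem}, \citet{av} analyze Riemannian gradient descent through a weak form of convexity. The closest work to ours is \citet{avv}. Their Nesterov-type method on $\Gr(n,p)$ needs $\tilde O(\Delta^{-1/2})$ iterations, provided that it starts within distance $O(\Delta^{3/4})$ of the minimizer and that $\Delta$ is known almost exactly. Corollary~\ref{random} obtains this dependence on $\Delta$, for a different scheme, without either requirement and at the price of a factor $p^2$ and logarithms. \citet{gulliksson} study the asymptotic stability of damped systems on the Stiefel manifold.

Methods that use the linear structure directly are known to be fast. The Lanczos method has error $O(\log^2n/k^2)$ from a random start \citep{kw}, and block Krylov methods have similar gap-free bounds \citep{musco}. The power method can be accelerated by momentum tuned to the spectrum \citep{desa,austin}. We do not improve on Krylov methods. Our results concern the general-purpose dynamics \eqref{ode}, which accesses $f$ only through its Riemannian gradient.

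We use several classical ideas. The gradient flow of \eqref{problem} is linear in an affine chart \citep{helmke}, and a quadratic change of time relates vanishing damping to gradient flows \citep{abn}. Without damping, \eqref{ode} is the integrable Neumann system; see \citet{moser} for the sphere and Uhlenbeck's first integrals, and \citet{fedorov} for $p>1$. The monotone quantities in Sections~\ref{seclocal} and~\ref{secsphere} are first integrals of that system. Identity \eqref{key} is a damped version of the computation by which \citet{johnson} relate the Floquet exponent to the Green function.

\section{Preliminaries from Riemannian Geometry}

We refer to \citet{absil} for background. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\sigma_{\min}(G)=\min_{\|x\|=1}\|Gx\|$. The letter $C$ denotes absolute constants that may change between occurrences. In the analysis we use an eigenbasis, so that $A$ is diagonal.

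\paragraph{The Grassmann manifold.} A point is represented by $X\in\mathbb{R}^{n\times p}$ with $X^\top X=I$, or by the projector $P=XX^\top$. Tangent vectors are matrices $V$ with $X^\top V=0$, measured in the Frobenius norm, and $\grad f(X)=-(I-P)AX$. Every smooth curve has a representative with $X^\top\dot X=0$, and then $\nabla\dot X=\ddot X+X\dot X^\top\dot X$.

\paragraph{Retraction.} We use $\mathrm{R}_X(V)=\operatorname{span}(X+V)$. Its inverse is $\mathrm{R}_X^{-1}(Y)=Y(X^\top Y)^{-1}-X$. The singular values of this matrix are the tangents of the principal angles between $X$ and $Y$.

\paragraph{The affine chart.} Let $\Theta$ be the diagonal matrix of principal angles between $X$ and the minimizer $\operatorname{span}(e_1,\dots,e_p)$. If all are less than $\pi/2$, the subspace has a unique basis $\hat X=\binom{I}{Z}$, and $\|Z\|_F=\|\tan\Theta\|_F$. We index the entries $Z_{ji}$ by $i\le p<j$ and put
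\[
Z^\sharp=(I+Z^\top Z)^{-1}Z^\top,\qquad (\cB Z)_{ji}=(\lambda_i-\lambda_j)Z_{ji},\qquad \Psi_Z(U)=U(I-Z^\sharp U)^{-1}.
\]
A tangent vector $\hat V$ attached to the basis $\hat X$ has coordinate $U=(-Z\;\;I)\hat V$, and $\hat V=\binom0U-\hat XZ^\sharp U$. The gradient has coordinate $\cB Z$. Since $\hat X+\hat V=\hat X(I-Z^\sharp U)+\binom0U$, we have, whenever the inverses exist,
\begin{equation}\label{retr}
\mathrm{R}_Z(U)=Z+\Psi_Z(U),\qquad \mathrm{R}_Z^{-1}(Z-D)=-\Psi_Z(D).
\end{equation}

\section{Problem Setting}

Write $\gamma=\alpha/t$. For a representative with $X^\top\dot X=0$, system \eqref{ode} reads
\begin{equation}\label{frame}
\ddot X+\gamma\dot X=AX-X(X^\top AX+\dot X^\top\dot X).
\end{equation}
Let $\Xi$ be the upper $p\times p$ block of $X$. In the chart, $X=\hat X\Xi$, and $X^\top\dot X=0$ gives $\dot\Xi\,\Xi^{-1}=-Z^\sharp\dot Z$. Multiplying \eqref{frame} by $(-Z\;\;I)$ yields
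\begin{equation}\label{chartode}
\ddot Z+\gamma\dot Z+\cB Z=2\dot ZZ^\sharp\dot Z .
\end{equation}
A solution is a curve in $C^1[0,\infty)\cap C^2(0,\infty)$. In any chart the system has the form $\dot z(t)=\int_0^t(s/t)^\alpha G(z,\dot z)\dd s$ with $G$ smooth, so Picard iteration gives a unique local solution for each $\alpha>0$. It is global because the manifold is compact and
\[
W=\tfrac12\|\dot X\|_F^2+f(X)-f^\star\qquad\text{satisfies}\qquad \dot W=-\gamma\|\dot X\|_F^2 .
\]

For a step $h>0$ we also consider the iteration with $X_1=X_0$ and, for $k\ge1$,
\begin{equation}\label{scheme}
V_k=-\beta_k\big(\mathrm{R}_{X_k}^{-1}(X_{k-1})+h^2\grad f(X_k)\big),\qquad X_{k+1}=\mathrm{R}_{X_k}(V_k),\qquad \beta_k=\frac{k}{k+\alpha}.
\end{equation}
This is a variant of the semi-implicit scheme of \citet{natu}: the damping is implicit, and the retraction replaces the exponential map and parallel transport. It is always well defined, since $X_k^\top(X_k+V_k)=I$. A step costs one product $AX_k$ and $O(np^2)$ further operations. With $\delta Z_k=Z_k-Z_{k-1}$ and $\cH=h^2\cB$, formula \eqref{retr} turns \eqref{scheme} into
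\begin{equation}\label{chartscheme}
U_k=\beta_k\big(\Psi_{Z_k}(\delta Z_k)-\cH Z_k\big),\qquad \delta Z_{k+1}=\Psi_{Z_k}(U_k).
\end{equation}

Put $a_i=\lambda_i-\lambda_p\ge0$ for $i\le p$ and $b_j=\lambda_p-\lambda_j\ge\Delta$ for $j>p$. Two numbers describe the initial subspace.

\begin{assumption}\label{ass}
The subspace $X_0$ lies in the chart, with coordinate $Z_0$, and:
\begin{enumerate}[label=\roman*)]
\item $\Lambda\ge4+2\log(1+\|Z_0\|_F)$.
\item $\kappa\ge1$, and for every $\tau\ge0$ the matrix $\Gamma_\tau=\diag(e^{-b_j\tau})Z_0$ satisfies
\[
(1+\|\Gamma_\tau\|_F^2)^{1/2}\le\kappa\,(1+\sigma_{\min}(\Gamma_\tau)).
\]
\end{enumerate}
\end{assumption}

\begin{remark}
The assumption concerns the initial point only, and such numbers exist for every $X_0$ in the chart. For $p=1$ one can take $\kappa=1$. For a random subspace, $\kappa$ can be taken independent of $n$ (Lemma~\ref{gauss}).
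\end{remark}

\section{Main Results}

Theorem~\ref{global} gives the global rate for all $p$ under sufficient damping. Theorem~\ref{local} treats smaller damping near a minimizer, and Theorem~\ref{sphere} determines the threshold for $p=1$.

\subsection{Global convergence rate for large $\alpha$}

\begin{theorem}\label{global}
There are absolute constants $C_0,C$ such that the following holds under Assumption~\ref{ass} whenever $\alpha\ge C_0\kappa^2\Lambda^3$.
\begin{enumerate}[label=(\roman*)]
\item The solution of \eqref{ode} converges to a minimizer of \eqref{problem}, and for all $t>0$,
\begin{equation}\label{rates}
f(X(t))-f^\star\le\frac{C\alpha p\Lambda}{t^2},\qquad
\|\tan\Theta(t)\|_F\le2\|Z_0\|_F\,e^{-\min\{\Delta t^2/(8\alpha),\,\Lambda\}}.
\end{equation}
\item If $\alpha h^2(\lambda_1-\lambda_n)\le1$, the iterates $X_k$ of \eqref{scheme} satisfy \eqref{rates} with $t=kh$ for all $k\ge2$.
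\end{enumerate}
\end{theorem}

\begin{proof}
The matrix $Z$ is large at first and may become badly conditioned, because its columns decay at different speeds. We handle this in five steps.
\begin{enumerate}[label=(\arabic*)]
\item We weight each entry by its own expected decay.
\item We show that closeness to the gradient flow in these weights bounds a rescaled $Z^\sharp$.
\item We deduce that the nonlinear terms are small, which propagates the closeness.
\item We read off the rates for \eqref{scheme}.
\item We let $h\to0$.
\end{enumerate}
The constants $C$ below do not depend on $C_0$, which is chosen large at the end.

\emph{Step 1: weighted norms.} Let $\rho(x)=e^{-\min\{x,\Lambda\}}$ and
\[
\tau_k=\frac{h^2k(k-1)}{2(\alpha+1)},\qquad (\bar Z_k)_{ji}=e^{-(a_i+b_j)\tau_k}(Z_0)_{ji},\qquad w_{k,ji}=\rho(a_i\tau_k)\rho(b_j\tau_k).
\]
Thus $\bar Z_k$ is the gradient flow at time $\tau_k$. Let $z_j$ be the norm of row $j$ of $Z_0$. Rows with $z_j=0$ remain zero under \eqref{chartscheme} and are omitted. For a matrix $U$ put $|U|_{j,k}^2=\sum_iU_{ji}^2/w_{k,ji}^2$. For sequences of matrices $E$ and $F$, with $k$ ranging over $1,\dots,K$, define
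\begin{align*}
\cL E_k&=\beta_k^{-1}\delta E_{k+1}-\delta E_k+\cH E_k,\qquad s_{j,k}(E)^2=|\delta E_k|_{j,k}^2+|\cH E_k|_{j,k}^2,\\
N_{j,K}(E)^2&=\max_k\Big(|E_k|_{j,k}^2+\frac{k^2}{\alpha\Lambda^2}\big(|\delta E_k|_{j,k}^2+|\cH^{1/2}E_k|_{j,k}^2\big)\Big)+\sum_k\frac{k+\alpha}{\Lambda^2}\,s_{j,k}(E)^2,\\
M_{j,K}(F)&=\frac1\alpha\sum_kk|F_k|_{j,k}+\frac1{\alpha\Lambda}\Big(\sum_kk^2(k+\alpha)|F_k|_{j,k}^2\Big)^{1/2}.
\end{align*}
Lemma~\ref{stab} provides the linear estimates
\begin{gather}
N_{j,K+1}(E)\le CM_{j,K}(\cL E)\qquad\text{if }E_0=E_1=0,\label{lin1}\\
N_{j,K}(\bar Z)\le Cz_j,\qquad k\,s_{j,k}(\bar Z)\le C\Lambda z_j,\qquad M_{j,K}(\cL\bar Z)\le C\Lambda^2z_j/\alpha.\label{lin2}
\end{gather}
We prove by induction on $K$ that $X_1,\dots,X_K$ lie in the chart and that
\begin{equation}\label{ind}
N_{j,K}(Z-\bar Z)\le\frac{z_j}{2\kappa}\qquad\text{for all }j.
\end{equation}
This is trivial for $K=1$. Assume it for $K$ and put $d_{j,k}=s_{j,k}(Z)/z_j$. By \eqref{lin2}, \eqref{ind} and $\sqrt\alpha\ge\kappa$,
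\begin{equation}\label{d}
\sum_{k\le K}(k+\alpha)d_{j,k}^2\le C\Lambda^2,\qquad k\,d_{j,k}\le C\Lambda\sqrt\alpha/\kappa\quad(k\le K).
\end{equation}

\emph{Step 2: a bound on $Z^\sharp$.} Fix $k\le K$ and write
\[
\Sigma=\diag(\rho(a_i\tau_k)),\quad \rho_j=\rho(b_j\tau_k),\quad \Gamma=\Gamma_{\tau_k},\quad S^2=1+\|\Gamma\|_F^2,\quad Y=Z_k\Sigma^{-1}.
\]
We have $\sum_j\rho_j^2z_j^2\le\|\Gamma\|_F^2+e^{-2\Lambda}\|Z_0\|_F^2\le S^2$. Hence \eqref{ind} gives $\|Y-\bar Z_k\Sigma^{-1}\|_F\le S/(2\kappa)$.

Moreover $\bar Z_k\Sigma^{-1}=\Gamma D$, where $D$ is diagonal with entries in $[0,1]$, and $D_{ii}=1$ unless $\Sigma_{ii}=e^{-\Lambda}$. For a unit vector $x$ it follows that $\|\Gamma(I-D)x\|\le\|Z_0\|e^{-\Lambda}\|\Sigma^{-1}x\|\le\|\Sigma^{-1}x\|$. Since also $1\le\|\Sigma^{-1}x\|$, Assumption~\ref{ass} yields
\[
\frac S\kappa\le1+\|\Gamma x\|\le2\|\Sigma^{-1}x\|+\|Yx\|+\frac{S}{2\kappa}.
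\]
Therefore $G=\Sigma^{-2}+Y^\top Y\succeq S^2I/(20\kappa^2)$. As $\Sigma Z_k^\sharp=G^{-1}Y^\top$ and $Y^\top Y\preceq G$, we obtain
\begin{equation}\label{sharp}
\|\Sigma Z_k^\sharp\|\le\|G^{-1/2}\|\le5\kappa/S .
\end{equation}

\emph{Step 3: the nonlinear terms.} Put $\pi_{j,k}=\rho_j^2z_j^2/S^2$, so that $\sum_j\pi_{j,k}\le1$. Because $\rho_j\le1$ is non-increasing in $j$, we have $2S^2\ge\rho_j^2(1+\sum_{l\le j}z_l^2)$. Consequently
\[
\sum_j\max_k\pi_{j,k}\le2\sum_j\frac{z_j^2}{1+\sum_{l\le j}z_l^2}\le2\log(1+\|Z_0\|_F^2)\le2\Lambda .
\]
With \eqref{d}, the numbers $\nu_k=\kappa(\sum_j\pi_{j,k}d_{j,k}^2)^{1/2}$ therefore satisfy
\begin{equation}\label{nu}
\nu_k\le\frac{C\kappa\Lambda}{\sqrt\alpha}\le\frac1{30},\qquad k\nu_k\le C\Lambda\sqrt\alpha,\qquad \sum_{k\le K}k\nu_k^2\le C\kappa^2\Lambda^3 .
\end{equation}
Suppose that $|U|_{j,k}\le3d_{j,k}z_j$ for all $j$. Then \eqref{sharp} gives $\|\Sigma Z_k^\sharp U\Sigma^{-1}\|\le15\nu_k\le\frac12$. Thus $I-Z_k^\sharp U$ is invertible. Since $|UT|_{j,k}\le|U|_{j,k}\|\Sigma T\Sigma^{-1}\|$ for every $p\times p$ matrix $T$, the geometric series gives
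\[
|\Psi_{Z_k}(U)-U|_{j,k}\le30\nu_k|U|_{j,k}.
\]
Applied to $U=\delta Z_k$, this shows that $|U_k|_{j,k}\le3\beta_kd_{j,k}z_j$. It then applies to $U=U_k$, so $X_{K+1}$ lies in the chart. By \eqref{chartscheme},
\[
\cL Z_k=\beta_k^{-1}\big(\Psi_{Z_k}(U_k)-U_k\big)+\Psi_{Z_k}(\delta Z_k)-\delta Z_k,\qquad\text{so}\qquad |\cL Z_k|_{j,k}\le C\nu_kd_{j,k}z_j .
\]
We bound the first part of $M_{j,K}(\cL Z)$ by Cauchy--Schwarz and the second by the estimate on $k\nu_k$. From \eqref{lin1}, \eqref{lin2}, \eqref{d} and \eqref{nu},
\[
N_{j,K+1}(Z-\bar Z)\le C\Big(\frac{\kappa\Lambda^{5/2}}{\alpha}+\frac{\Lambda}{\sqrt\alpha}+\frac{\Lambda^2}{\alpha}\Big)z_j .
\]
For large $C_0$ this is at most $z_j/(2\kappa)$, which completes the induction. In particular,
\begin{equation}\label{NZ}
N_{j,K}(Z)\le Cz_j\qquad\text{for all }j\text{ and }K.
\end{equation}

\emph{Step 4: the rates.} For $k\ge2$ we have $\tau_k\ge(kh)^2/(8\alpha)$. By \eqref{ind}, $|Z_k|_{j,k}\le2z_j$, and $w_{k,ji}\le\rho(\Delta\tau_k)$. This gives the second bound in \eqref{rates}. For the first, $\tr P=p$ implies
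\[
2(f(X)-f^\star)=\sum_{i\le p}a_i(1-P_{ii})+\sum_{j>p}b_jP_{jj}.
\]
The terms with $a_i\tau_k\le\Lambda$ or $b_j\tau_k\le\Lambda$ contribute at most $2p\Lambda/\tau_k$. In the others we use $1-P_{ii}\le\sum_jZ_{ji}^2$ and $P_{jj}\le\sum_iZ_{ji}^2$. Only entries with $w_{k,ji}\le e^{-\Lambda}$ occur, so by \eqref{NZ} these terms contribute at most
\[
\frac{e^{-2\Lambda}}{h^2}\sum_j|\cH^{1/2}Z_k|_{j,k}^2\le\frac{C\alpha\Lambda^2e^{-2\Lambda}\|Z_0\|_F^2}{(kh)^2}\le\frac{C\alpha}{(kh)^2}.
\]
This proves (ii).

\emph{Step 5: continuous time.} Fix $A$, $X_0$, $\alpha$ and $T>0$, and let $h\to0$ with $kh\le T$. The $Z_k$ are bounded by \eqref{NZ}. Since $\|\mathrm{R}^{-1}_{X_k}(X_{k-1})\|_F=\|V_{k-1}\|_F$ for $k\ge2$, scheme \eqref{scheme} gives $V_k=O(kh^2)$, and hence $\delta Z_k=O(kh^2)$. Then $U_k$ and $\beta_k^{-1}U_k$ both equal $\delta Z_k+O(h^2)$, so
\[
\cL Z_k=2\,\delta Z_k\,Z_k^\sharp\,\delta Z_k+O(h^3),\qquad \delta Z_{k+1}-\delta Z_k=O(h^2).
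\]
The linear interpolants of $(Z_k,\delta Z_k/h)$ are thus uniformly Lipschitz. By Arzel\`a--Ascoli, a subsequence converges uniformly to a pair $(Z,\dot Z)$ that solves \eqref{chartode} on $(0,T]$ with $Z(0)=Z_0$ and $\dot Z(0)=0$. By uniqueness this is the solution of \eqref{ode}, and \eqref{rates} passes to the limit.

Estimate \eqref{NZ} also yields $\int_0^\infty t\|\dot Z\|_F^2\dd t<\infty$, and $Z_{ji}=O(1/t)$ when $\lambda_i>\lambda_j$. When $\lambda_i=\lambda_j$, put $y=Z_{ji}+t\dot Z_{ji}/(\alpha-1)$. By \eqref{chartode} and $\|Z^\sharp\|\le\frac12$, we have $|\dot y|\le t\|\dot Z\|_F^2/(\alpha-1)$. So $y$ converges, and so does its average $Z_{ji}(t)=(\alpha-1)t^{1-\alpha}\int_0^ts^{\alpha-2}y(s)\dd s$. Hence the trajectory converges, and its limit is a minimizer by \eqref{rates}.
\end{proof}

\begin{corollary}\label{random}
Let $X_0$ be uniformly distributed on $\Gr(n,p)$, let $0<\eta\le\frac12$, and suppose that
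\[
\Lambda\ge C\log(n/\eta),\qquad \alpha\ge C\,\frac{p\,(p+\log(1/\eta))}{\eta^2}\,\Lambda^3 .
\]
For each symmetric $A$, the conclusions of Theorem~\ref{global} hold with probability at least $1-\eta$.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{global} with Lemma~\ref{gauss}.
\end{proof}

\paragraph{Iteration complexity.} Take $\eta=0.01$, the smallest admissible $\alpha$, and $h^2=1/(\alpha L)$ with $L\ge\lambda_1-\lambda_n$. With $\Lambda=C\log n$, scheme \eqref{scheme} reaches $f-f^\star\le\varepsilon$, for $\varepsilon\le L$, in
\[
O\big(p^{5/2}\log^{7/2}n\,\sqrt{L/\varepsilon}\big)
\]
iterations. If $\Delta>0$ and $\varepsilon\le1$, the choice $\Lambda=C\log(n/\varepsilon)$ gives $\|\tan\Theta\|_F\le\varepsilon$ in
\[
O\big(p^2\log^{7/2}(n/\varepsilon)\sqrt{L/\Delta}\big)
\]
iterations. Neither choice of parameters uses $\Delta$.

\subsection{Convergence rate near a minimizer when $\alpha>2$}\label{seclocal}

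\begin{theorem}\label{local}
Suppose that $s=\|\sin\Theta(0)\|_F^2<1$ and put $r=s/(1-s)$. For every $\alpha>0$, the solution of \eqref{ode} satisfies $\|\sin\Theta(t)\|_F^2\le s$ for all $t$. If $\alpha\ge2+r$, then
\[
f(X(t))-f^\star\le\frac{(\alpha+1)\,r}{t^2}\qquad(t>0).
\]
\end{theorem}

In particular, $\alpha=3$ suffices when $s\le\frac12$, whatever $n$, $p$ and $A$ are. No $\alpha$ covers $s=1$, because $\operatorname{span}(e_1,\dots,e_{p-1},e_{p+1})$ is an equilibrium.

\begin{proof}
Let $M=\dot XX^\top-X\dot X^\top$. By \eqref{frame}, $\dot M+\gamma M=AP-PA$ and $\dot P=MP-PM$. In particular, $M_{ij}\equiv0$ if $\lambda_i=\lambda_j$. We have $\|\sin\Theta\|_F^2=p-\sum_{i\le p}P_{ii}$, and the derivative of this quantity is $-2\sum_{i\le p<j}M_{ij}P_{ij}$. Summing over $i\le p<j$ with $\lambda_i>\lambda_j$, we find
\[
\frac{\mathrm d}{\mathrm dt}\Big(\|\sin\Theta\|_F^2+\sum\frac{M_{ij}^2}{\lambda_i-\lambda_j}\Big)=-2\gamma\sum\frac{M_{ij}^2}{\lambda_i-\lambda_j}\le0 .
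\]
As $M(0)=0$, the first claim follows, and $\|\tan\Theta\|_F^2\le r$ at all times.

We now follow the energy argument of \citet{may} and \citet{natu}, with $H=-\log|\det\Xi|\ge0$ in place of the squared distance. We have $\Xi^{-1}\dot\Xi=T\dot X$ with $T=\Xi^{-1}(I\;\;0)(I-P)$, and $TT^\top=(\Xi^\top\Xi)^{-1}-I$ gives $\|T\|_F^2\le r$. Hence $\dot H^2\le2rW$, and \eqref{frame} yields
\[
\ddot H+\gamma\dot H=\tr\big((\Xi^{-1}\dot\Xi)^2\big)+2\|\dot X\|_F^2-2W\le(2+r)\|\dot X\|_F^2-2W .
\]
So $t^2W+t\dot H+(\alpha-1)H$ is non-increasing. The rate follows from $H(0)\le r/2$ and $t|\dot H|\le\frac12t^2W+r$.
\end{proof}

\subsection{The sharp threshold $\alpha=2$ on the sphere}\label{secsphere}

For $p=1$, \eqref{frame} is system \eqref{ode} on the unit sphere. Here the damping need not depend on the dimension or on the initial point. The notation introduced in this subsection is local to it.

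\begin{theorem}\label{sphere}
Let $p=1$ and let $\Pi$ be the orthogonal projector onto the eigenspace of $\lambda_1$. Suppose that $\Pi x_0\ne0$ and put $R=-\log\|\Pi x_0\|$.
\begin{enumerate}[label=(\roman*)]
\item For every $\alpha>0$, $x(t)$ converges to $x^\star=\Pi x_0/\|\Pi x_0\|$. If $R>0$, then
\[
0<\limsup_{t\to\infty}t^\alpha\big(f(x(t))-f^\star\big)<\infty .
\]
\item For $\alpha\ge2$ there is a constant $C_\alpha$, depending only on $\alpha$, such that
\[
f(x(t))-f^\star\le C_\alpha\frac{R+R^2}{t^2}\qquad(t>0).
\]
\item For all $\alpha,R,t>0$ there is an instance with $n=2$ and $f(x(t))-f^\star\ge(R+R^2)/(48t^2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Step 1 reduces all three claims to estimates on the growth rate $m$ of $\|\Pi x\|$, and proves (i) and (iii). Steps 2--4 bound $m$ uniformly in $A$.

\emph{Step 1: reduction.} Put $\Omega=(\lambda_1I-A)^{1/2}$, so that $f-f^\star=\frac12\|\Omega x\|^2$. Equation \eqref{frame} becomes
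\[
\ddot x+\gamma\dot x+\Omega^2x=qx,\qquad q=\|\Omega x\|^2-\|\dot x\|^2 .
\]
By uniqueness for this linear equation, $\Pi x=\xi(t)x^\star$ with a scalar $\xi$. While $\xi>0$, the function $m=\dot\xi/\xi$ satisfies $\dot m+m^2+\gamma m=q$. Define $y\perp\ker\Omega$ by $\Omega y=\dot x-mx$. Then $y(0)=0$ and
\begin{equation}\label{xy}
\dot x=mx+\Omega y,\qquad \dot y=-\Omega x-(\gamma+m)y,\qquad m=-\langle x,\Omega y\rangle .
\end{equation}
It follows that $F=\xi^2(1-\|y\|^2)$ has derivative $2\gamma\xi^2\|y\|^2$. Thus $e^{-2R}\le F\le1$, and $\xi$ never vanishes. With $\mu=\|y\|^2/(1-\|y\|^2)$ we have $\dot F/F=2\gamma\mu$, and so
\begin{equation}\label{budget}
\max\{1-\xi^2,\|y\|^2\}\le1-e^{-2R},\qquad \int_0^\infty\gamma\mu\dd t\le R .
\end{equation}
Since $\dot W+\gamma W=\gamma q/2$, we also have
\begin{equation}\label{energy}
\frac{\mathrm d}{\mathrm dt}\Big[t^\alpha\Big(W-\frac{\gamma m}2\Big)\Big]=\frac\alpha2\,t^{\alpha-2}(tm^2+m).
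\end{equation}

To prove (i), let $R>0$. Then $W>0$ at all times, because $\dot W\ge-2\gamma W$. Let $\omega_0$ be the least positive eigenvalue of $\Omega$. By \eqref{xy}, $m^2\le2W\|y\|^2$ and $\|\Omega x\|^2+\|\Omega y\|^2=2W+m^2\le4W$, so $|m|\le2W/\omega_0$. The bracket in \eqref{energy} is therefore $t^\alpha W(1+O(1/t))$. For large $t$ its logarithmic derivative is $O(\mu/t+1/t^2)$, which is integrable by \eqref{budget}. Hence $t^\alpha W$ has a finite positive limit, and $x\to x^\star$. Integrating $4(f-f^\star)=2W+\dot m+m^2+\gamma m$ over $[t,2t]$ shows that the mean of $f-f^\star$ on this interval has exact order $t^{-\alpha}$.

To prove (iii), put $\nu=1-e^{-2R}$ and take $\Omega=\diag(0,\omega)$ with $\omega=R/(2\nu t)$. By \eqref{budget}, $|m|\le\omega\nu$, so $\xi(t)^2\le e^{-R}$. Therefore $f-f^\star\ge\omega^2\nu/4=R^2/(16\nu t^2)$, and $\nu\le\min\{1,2R\}$ gives the claim.

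From now on let $\alpha\ge2$. Integrating \eqref{energy} gives $t^2W\le\frac\alpha2\big(t|m|+\int_0^t(sm^2+|m|)\dd s\big)$. So (ii) follows once we show that
\begin{equation}\label{goal}
\sup_{t>0}t|m(t)|+\int_0^\infty|m|\dd t\le C_\alpha R .
\end{equation}

\emph{Step 2: a family of monotone quantities.} For $\sigma>0$ put $T=\sigma^2(\Omega^2+\sigma^2I)^{-1}$, $S=(T(I-T))^{1/2}$ and
\[
U=\langle x,Tx\rangle,\quad V=1-\langle y,(I-T)y\rangle,\quad c=\langle x,Sy\rangle,\quad \phi=\sqrt{UV+c^2},\quad E=1-\phi .
\]
Note that $U\ge\xi^2$, $1/V\le1+\mu$ and $\langle y,Ty\rangle\le V$. From \eqref{xy},
\begin{equation}\label{UVc}
\dot U=2mU+2\sigma c,\qquad \dot V=-2mV-2\sigma c+2\gamma(1-V),\qquad \dot c=\sigma(U-V)-\gamma c .
\end{equation}
Hence $\dot\phi=\gamma(U/\phi-\phi)$. Cauchy--Schwarz gives $c^2\le U(1-V)$ and $c^2\le V(1-U)$, that is, $\phi^2\le\min\{U,V\}$. Therefore $\dot\phi\ge0$, and $1-U$ and $1-V$ lie in $[0,2E]$.

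Let a prime denote $\partial_\sigma$, and define
\[
\psi=\frac{\sigma c}U,\qquad \ell=\frac{\sigma\phi}U,\qquad g=\frac{\psi'}\ell,\qquad \vartheta=\operatorname{arsinh}\frac{c}{\sqrt{UV}} .
\]
We claim that
\begin{equation}\label{static}
\sigma|g|\le9E,\qquad \sigma|\vartheta'|\le11(E+\mu),\qquad \frac{|c|}{\phi V}\le3(E+\mu),\qquad |\vartheta|\le R .
\end{equation}
Since $\sigma T'=2T(I-T)$, Cauchy--Schwarz gives $0\le\sigma U'/U\le2(1-U)\le4E$, and likewise for $V$. Next,
\[
(\sigma c)'=2\langle x,(I-T)Sy\rangle=2c-2\langle x,TSy\rangle .
\]
As $\|S\|\le\frac12$, the first expression is bounded in modulus by $2E$ and the second by $2|c|+\sqrt{UV}\le3\phi$. Thus $|(\sigma c)'|/\phi\le\min\{2E/\phi,3\}\le5E$. Similarly, $|c|\le\sqrt{1-U}\,\|y\|\le E+\mu$ and $|c|\le\phi$ give $|c|/\phi\le2(E+\mu)$. The first three bounds in \eqref{static} now follow from $1/V\le1+\mu$ and
\[
\sigma\phi g=(\sigma c)'-c\,\frac{\sigma U'}U,\qquad \sigma\phi\vartheta'=(\sigma c)'-c-\frac c2\Big(\frac{\sigma U'}U+\frac{\sigma V'}V\Big).
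\]
For the last, $UV\ge F$ and $2|c|\le\sqrt{1-\xi^2}\,\|y\|\le1-\sqrt F$ give $|c|/\sqrt{UV}\le\frac12(e^R-1)\le\sinh R$.

\emph{Step 3: an estimate along a hyperbola.} Let $\sigma_0=18\alpha/t$, and let a superscript $\circ$ denote evaluation at $\sigma=\sigma_0$. Put $Y=(\phi/U)^\circ-1+\mu$. Since $1/\phi\le(\phi/U)(1/V)$,
\begin{equation}\label{Y}
0\le E^\circ\le-\log\phi^\circ\le Y .
\end{equation}
Equations \eqref{UVc} give $\dot\vartheta=\sigma\phi(1/V-1/U)-\gamma c/(\phi V)$. Moreover $(\phi/U-\phi/V)^\circ\ge Y-2\mu$. By \eqref{static},
\[
t\frac{\mathrm d\vartheta^\circ}{\mathrm dt}=(t\dot\vartheta-\sigma\vartheta')^\circ\le-18\alpha(Y-2\mu)+(3\alpha+11)(Y+\mu)\le-9\alpha Y+45\alpha\mu .
\]
Using $|\vartheta|\le R$ and \eqref{budget}, we conclude that
\begin{equation}\label{Yint}
\int_0^\infty Y\,\frac{\mathrm dt}t\le3R .
\end{equation}

\emph{Step 4: integration above the hyperbola.} By \eqref{UVc},
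\[
\dot\psi=\sigma^2-\ell^2-\psi^2-(\gamma+2m)\psi,\qquad \dot\ell/\ell=\dot\phi/\phi-2m-2\psi .
\]
Differentiating the first equation in $\sigma$ gives $\dot g=2\sigma/\ell-2\ell'-(\gamma+\dot\phi/\phi)g$. Since $\sigma/\ell=U/\phi=1-E-t\dot E/\alpha$, this reads
\begin{equation}\label{key}
E+\frac t\alpha\dot E=(\sigma-\ell)'-\frac12\Big(\dot g+\gamma g+g\frac{\dot\phi}\phi\Big).
\end{equation}
Put $J=\int_{\sigma_0}^\infty E\dd\sigma$ and $G=\int_{\sigma_0}^\infty g\dd\sigma$, so that $|G|\le tJ/(2\alpha)$. For fixed $A$ we have $E=O(\sigma^{-2})$ uniformly in $t$, so $J\to0$ as $t\to0$. Also $\dot E,\dot g=O(\sigma^{-2})$ locally uniformly in $t>0$, and $\ell-\sigma\to0$ as $\sigma\to\infty$. We may thus integrate \eqref{key} over $\sigma\ge\sigma_0$:
\[
\frac{\mathrm d}{\mathrm dt}\Big(\frac{tJ}\alpha+\frac G2\Big)+\Big(1-\frac1\alpha\Big)J=\frac{18E^\circ}t+\sigma_0\Big(\frac\phi U-1\Big)^{\!\circ}+\frac{\sigma_0g^\circ}{2t}-\frac{\gamma G}2-\frac12\int_{\sigma_0}^\infty g\frac{\dot\phi}\phi\dd\sigma .
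\]
The first three terms on the right add up to at most $C_\alpha Y/t$, and the fourth is at most $J/4$. For the fifth we use $|g|\le9/\sigma$ and $\dot\phi\ge0$, and integrate first in time. By \eqref{Y},
\[
\int_0^\infty\!\!\int_{\sigma_0}^\infty|g|\frac{\dot\phi}\phi\dd\sigma\dd t\le9\int_0^\infty-\log\phi\Big(\frac{18\alpha}\sigma,\sigma\Big)\frac{\mathrm d\sigma}\sigma\le9\int_0^\infty Y\,\frac{\mathrm dt}t .
\]
Integrating in time and using \eqref{Yint}, we obtain $\sup_ttJ+\int_0^\infty J\dd t\le C_\alpha R$.

Finally, let $\omega_j$ be the eigenvalues of $\Omega$. Since $\int_{\sigma_0}^\infty\omega^2(\omega^2+\sigma^2)^{-1}\dd\sigma\ge\omega^2/(\omega+\sigma_0)$, the bounds $1-U,1-V\le2E$ give $\sum_j\omega_j^2(x_j^2+y_j^2)/(\omega_j+\sigma_0)\le4J$. Using $\omega+\sigma_0\le\omega^2/(\omega+\sigma_0)+2\sigma_0$, we find
\[
|m|\le\frac12\sum_j\Big(\frac{\omega_j^2x_j^2}{\omega_j+\sigma_0}+(\omega_j+\sigma_0)y_j^2\Big)\le2J+\sigma_0\|y\|^2 .
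\]
Together with \eqref{budget}, this proves \eqref{goal}.
\end{proof}

\paragraph{Phase transition.} In their eigenvalue experiment, \citet{natu} report that $t^2(f-f^\star)$ does not decay for $\alpha=1.5$ and $\alpha=2$, but decreases already for $\alpha=2.5$, below their threshold $3$. This is what Theorem~\ref{sphere}(i) predicts. For a random start, $R=O(\log n)$ with high probability. Part (ii) then gives $O(\log^2n/t^2)$ for every fixed $\alpha\ge2$, the continuous-time counterpart of the Lanczos rate.

\section{Conclusion}

With damping polynomial in $p$ and $\log n$, the Riemannian accelerated dynamics and a discretization of it solve the eigenvalue problem from a random start at a gap-free accelerated rate, with probability at least $0.99$. No convexity is used, and confinement of the trajectory is part of the conclusion. On the sphere, both the critical damping and the dependence on the initial angle are sharp.

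For $p\ge2$ we do not claim that the condition $\alpha\ge Cp^2\log^3n$ is sharp. In particular, we have not shown that a fixed value such as $\alpha=3$ suffices from a random start. Theorems~\ref{local} and~\ref{sphere} are proved in continuous time only.

\appendix
\section{Supplementaries for Theorem~\ref{global}}

\subsection{The linear recursion}

\begin{lemma}\label{stab}
If $\Lambda\ge4$, $\alpha\ge C_0\Lambda^3$ with $C_0$ large, and $\alpha h^2(\lambda_1-\lambda_n)\le1$, then \eqref{lin1} and \eqref{lin2} hold.
\end{lemma}

\begin{proof}
By Minkowski's inequality it suffices to treat one entry. Write $\theta=h^2(a_i+b_j)\le1/\alpha$, $w_k=w_{k,ji}$ and $r_k=\log(w_k/w_{k+1})\ge0$. Concavity of $\min\{x,\Lambda\}$ gives $r_k\le2\Lambda(1-\tau_k/\tau_{k+1})\le4\Lambda/k$. We therefore have
\begin{equation}\label{r}
r_k\le\theta k/\alpha,\qquad (k+\alpha)r_k\le8\Lambda,\qquad \sum_kr_k\le2\Lambda,
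\end{equation}
where for $k\le\alpha$ the second bound follows from the first.

\emph{Proof of \eqref{lin1}.} Let $u_k$ be the entry of $E_k$, $v_k=\delta u_k$ and $F_k=\cL u_k$. Define
\[
Q_k=u_k^2+\frac{2k}{\alpha-1}u_kv_k,\qquad H_k=v_k^2+\theta u_ku_{k-1},\qquad \cE_k=Q_k+\frac{k^2H_k}{\alpha\Lambda^2}.
\]
Young's inequality gives $4\cE_k\ge u_k^2+k^2(v_k^2+\theta u_k^2)/(\alpha\Lambda^2)$. Abbreviate $u=u_k$, $v=v_{k+1}$ and $F=F_k$. The recursion $(k+\alpha)v=k(v_k-\theta u+F)$ yields
\begin{align*}
Q_{k+1}-Q_k&=\frac{2k}{\alpha-1}u(F-\theta u)+\Big(1+\frac{2k+2}{\alpha-1}\Big)v^2,\\
k^2(H_{k+1}-H_k)&=\big((2k+\alpha)v+k\theta u-kF\big)(kF-\alpha v)\\
&\le-\tfrac34\alpha(k+\alpha)v^2+2k\theta u^2+5k^2(k+\alpha)F^2/\alpha .
\end{align*}
The last line uses Young's inequality and $\alpha\theta\le1$. Since $(2k+1)H_{k+1}\le\frac92k(v^2+\theta u^2)$, $\Lambda\ge4$ and $\alpha\ge C_0\Lambda^3$, we obtain
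\begin{equation}\label{diss}
\cE_{k+1}+\frac{2k}\alpha\Big(1-\frac1\Lambda\Big)\theta u^2+\frac{k+\alpha}{2\Lambda^2}v^2+\frac{k\theta^2u^2}{\Lambda^2}\le\cE_k+\Phi_k,
\end{equation}
where $\Phi_k=3k|uF|/\alpha+5k^2(k+\alpha)F^2/(\alpha\Lambda)^2$.

We next insert the weights. Substituting $u_{k+1}=u+v$ and using $\alpha\ge\Lambda^3$ gives
\[
\cE_{k+1}\le\Big(1+\frac1\Lambda\Big)u^2+\frac{C}{\alpha\Lambda^2}\big((k+\alpha)^2v^2+k^2\theta u^2\big).
\]
By \eqref{r}, there is an absolute constant $C_1$ with
\[
r_k\cE_{k+1}\le\frac k\alpha\Big(1+\frac{C_1}\Lambda\Big)\theta u^2+\frac{C_1(k+\alpha)}{\alpha\Lambda}v^2 .
\]
With $\chi=(1-1/\Lambda)/(1+C_1/\Lambda)$, inequality \eqref{diss} therefore implies
\[
(1+2\chi r_k)\cE_{k+1}+\frac{k+\alpha}{4\Lambda^2}v_{k+1}^2+\frac{k\theta^2u_k^2}{\Lambda^2}\le\cE_k+\Phi_k .
\]
By \eqref{r}, both $(1-\chi)\sum r_k$ and $\sum r_k^2$ are bounded by absolute constants. So $\prod_{l<k}(1+2\chi r_l)$ is comparable to $w_k^{-2}$, and also to $w_{k+1}^{-2}$. Multiply by this product and sum, starting from $\cE_1=0$. This controls every term of $N=N_{j,K+1}$, except the terms $(k+\alpha)\theta^2u_k^2$ with $k<\alpha$ or $k=K+1$. Since $\alpha\theta\le1$, their total is bounded by a constant times the maximum in $N^2$. With $M=M_{j,K}(F)$ we conclude that $N^2\le C(NM+M^2)$, which is \eqref{lin1}.

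\emph{Proof of \eqref{lin2}.} The case $\theta=0$ is trivial. Otherwise normalize the entry to $\bar u_k=e^{-x_k}$, where $x_k=\theta k(k-1)/(2\alpha+2)$. Put $k_*=\sqrt{\alpha\Lambda/\theta}\ge\alpha$ and $g_k=e^{-k^2/(16k_*^2)}$. Then $x_{k+1}-x_k=\theta k/(\alpha+1)\le\Lambda k/k_*^2$. In $\cL\bar u_k/\bar u_k$ the terms linear in $\theta$ cancel, so Taylor's formula gives
\[
|\cL\bar u_k|\le(1+\alpha/k)(x_{k+1}-x_k)^2\,\bar u_{k-1}.
\]
Moreover $\bar u_k/w_k\le e^{-(x_k-2\Lambda)_+}\le e^{1-x_k/(2\Lambda)}$, and hence $\bar u_{k-1}/w_k\le Cg_k$. It follows that
\[
\frac{\bar u_k}{w_k}\le Cg_k,\qquad \frac{|\delta\bar u_k|}{w_k}\le\frac{C\Lambda k}{k_*^2}\,g_k,\qquad \frac{|\cL\bar u_k|}{w_k}\le\frac{C\Lambda^2k(k+\alpha)}{k_*^4}\,g_k .
\]
The three bounds in \eqref{lin2} follow by substitution, using $\alpha\le k_*$, $\theta k_*\le\sqrt\Lambda$, and the estimates $k^lg_k\le Ck_*^l$ and $\sum_kk^lg_k\le Ck_*^{l+1}$ for $0\le l\le7$.
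\end{proof}

\subsection{Random initial subspaces}

\begin{lemma}\label{gauss}
Let $X_0$ be uniformly distributed and $0<\eta\le\frac12$. With probability at least $1-\eta$, Assumption~\ref{ass} holds with $\kappa=C\sqrt{p(p+\log(1/\eta))}/\eta$ and every $\Lambda\ge C\log(n/\eta)$.
\end{lemma}

\begin{proof}
We have $Z_0=G_2G_1^{-1}$ with independent standard Gaussian matrices $G_1$ and $G_2$. For an $m\times p$ standard Gaussian matrix $G$ and $u>0$, each of the events $\|G\|>\sqrt m+\sqrt p+u$ and $\sigma_{\min}(G)<\sqrt m-\sqrt p-u$ has probability at most $e^{-u^2/2}$ \citep[Theorem II.13]{davidson}.

Let $u_0=\sqrt{2\log(34/\eta)}$ and $q=\sqrt p+u_0$, and let $\Pi_m$ keep the first $m$ rows. Apply these bounds to $G_1$ with $u=u_0$, and to the first $m$ rows of $G_2$ with $u=u_0+\sqrt m/2$. Since $\sum_me^{-m/8}\le8$, with probability at least $1-\eta/2$ we have $\|G_1\|\le2q$ and
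\[
m/8-q^2\le\|\Pi_mG_2x\|^2\le5m+2q^2\qquad\text{for all }m\text{ and all unit vectors }x .
\]
The matrix $D=\diag(e^{-b_j\tau})$ has non-increasing entries in $[0,1]$, so $D^2$ is a convex combination of $0$ and the $\Pi_m$. The same bounds therefore hold for $\|DG_2x\|^2$, with $\nu^2=\tr D^2$ in place of $m$, simultaneously for all $\tau$. It follows that
\[
1+\sigma_{\min}(\Gamma_\tau)\ge\frac{q+\nu/\sqrt8}{2q},\qquad \|\Gamma_\tau\|_F\le C(\nu+q)\|G_1^{-1}\|_F .
\]
Hence $\kappa=1+Cq\|G_1^{-1}\|_F$ is admissible.

We bound $\|G_1^{-1}\|_F$ by the argument of \citet{sankar}. Let $g$ be an independent standard Gaussian vector. By rotation invariance, $\|G_1^{-1}g\|$ has the law of $\|g\|/|g_0|$, with $g_0$ an independent standard Gaussian variable. Given $G_1$, the Paley--Zygmund inequality shows that $\|G_1^{-1}g\|^2\ge\frac12\|G_1^{-1}\|_F^2$ with probability at least $\frac1{12}$. Thus
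\[
\mathbb{P}(\|G_1^{-1}\|_F>u)\le12\,\mathbb{P}\big(|g_0|\le\sqrt2\,\|g\|/u\big)\le14\sqrt p/u .
\]
Taking $u=28\sqrt p/\eta$ gives the bound on $\kappa$. The bound on $\|\Gamma_0\|_F=\|Z_0\|_F$ gives the claim on $\Lambda$.
\end{proof}

\end{document}
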